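# A DIRECT PROOF OF PATAKI'S THEOREM ON THE MULTIPLICITY OF OPTIMAL EIGENVALUES

Claude

*Autonomous unpublished manuscript*

Consider minimizing the sum of the $k$ largest eigenvalues of a real symmetric $n\times n$ matrix that depends affinely on $m$ variables, with $1\le k<n$. Pataki proved that if $m>k(n-k)$, then the $k$th and $(k+1)$st eigenvalues coincide at every extreme point of the optimal set, and he bounded their multiplicity from below. His proof goes through the facial structure of a semidefinite program.

We prove the full theorem by one dimension count, using only the spectral theorem and the continuity of eigenvalues. We also show that the threshold and the multiplicity bound are best possible. The same count applies to smooth matrix functions under a strict convexity assumption. For $k\ge2$ it lowers Pataki's threshold in the affine problem for sums of the largest absolute eigenvalues.

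*Key words.* Eigenvalue optimization, sum of eigenvalues, multiplicity, extreme points.

## 1. Introduction.

Let $\lambda_1(B)\ge\dots\ge\lambda_n(B)$ be the eigenvalues of a real symmetric matrix $B$. Fix $k$ with $1\le k<n$ and put

$$f_k(B)=\lambda_1(B)+\dots+\lambda_k(B).$$

Given symmetric matrices $A_0,\dots,A_m$ of order $n$, the *affine eigenvalue-optimization problem* is

$$\operatorname{Min}\{f_k(A(x)) : x\in\mathcal R^m\},\qquad A(x)=A_0+\sum_{i=1}^m x_iA_i. \tag{1.1}$$

At a solution the $k$th eigenvalue is often multiple, an observation that goes back to Cullum, Donath, and Wolfe (1975). It matters because $f_k$ fails to be differentiable exactly where $\lambda_k=\lambda_{k+1}$; see Overton and Womersley (1993) and Hiriart-Urruty and Ye (1995).

Pataki (1998, Theorem 4.3) showed that this clustering is forced at extreme optimal solutions once $m>k(n-k)$, and gave a lower bound on the size of the cluster. He works with the formulation of (1.1) as a semidefinite program (SDP), due to Nesterov and Nemirovskii (1994) and Alizadeh (1995). His argument has three stages:

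1. A rank bound on the faces of an SDP with several matrix variables and free variables. (For the basic bound see also Barvinok 1995.)
2. A description of all optimal solutions of an auxiliary SDP whose value is $f_k(B)$.
3. A lifting of each extreme solution of (1.1) to a face of dimension at most one in the SDP formulation.

Pataki (2000) returns to the theorem within the facial theory of conic programs. We know of no earlier proof that avoids the SDP formulation.

Our aim is a proof that needs none of these stages. Diagonalize the optimal matrix. On a suitable space of block diagonal matrices, $f_k$ agrees near that matrix with the sum of the first $k$ diagonal entries. A linear function is constant along any line on which it has a local minimum. So at an extreme solution no direction of (1.1) can lie in this space, and comparing dimensions gives the theorem.

The ingredients have precedents. Perturbing an extreme point in two opposite directions is the standard argument for basic solutions of linear programs, and it is how Pataki proves his rank bound. A count like ours for $k=1$ underlies the theorem of Friedland and Loewy (1976) on subspaces that contain a nonzero matrix with a multiple largest eigenvalue. Block diagonal structure appears in the description by Lewis (1998) of the exposed faces of convex sets defined by eigenvalues, and in the work of Kuzma, Li, Poon, and Singla (2023) on Ky Fan norms. Our contribution is to apply the count to $f_k$ itself. No result of these papers is used in the proofs.

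Section 2 contains the one lemma we need, and §3 deduces Pataki's theorem from it. The remaining sections are supplements: §4 proves sharpness, §5 deals with smooth matrix functions, and §6 with absolute values of eigenvalues.

**Notation and preliminaries.**

*Linear algebra.* The space $\mathcal S^n$ of real symmetric matrices of order $n$ has dimension $t(n)=n(n+1)/2$ and inner product $B\bullet C=\operatorname{tr}BC$. We write $\operatorname{Diag}(B_1,B_2,B_3)$ for a block diagonal matrix, omitting blocks of order zero. The multiplicity of the eigenvalue $\lambda_k(B)$ is $\operatorname{mult}(\lambda_k(B))$. Following Pataki, we set

$$\tau(l,r,s)=\max\{\,i+j : t(i)+t(j)\le l,\ 0\le i\le r,\ 0\le j\le s\,\},$$

where $i$ and $j$ are integers.

*Convex analysis.* The set of optimal solutions of (1.1) is denoted by $\mathcal O$. A point of $\mathcal O$ is *extreme* if it is not the midpoint of two distinct points of $\mathcal O$.

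## 2. A subspace on which $f_k$ is locally linear.

Let $B\in\mathcal S^n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Define the *type* $(a,p,b)$ of $B$ by

$$a=\#\{i:\lambda_i>\lambda_{k+1}\},\qquad b=\#\{i:\lambda_i<\lambda_k\},\qquad p=n-a-b.$$

There are two possibilities:

$$\lambda_k>\lambda_{k+1}:\qquad (a,p,b)=(k,0,n-k); \tag{2.1}$$

$$\lambda_k=\lambda_{k+1}:\qquad a\le k-1,\quad b\le n-k-1,\quad p=\operatorname{mult}(\lambda_k). \tag{2.2}$$

In both, $a\le k\le a+p$. With the type we associate the linear space

$$T=\{\operatorname{Diag}(U,\ sI_p,\ W) : U\in\mathcal S^a,\ s\in\mathcal R,\ W\in\mathcal S^b\},$$

whose dimension is $t(a)+t(b)+\min\{p,1\}$.

LEMMA 2.1. *Let $B=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. Then $B\in T$, and every $M\in T$ close enough to $B$ satisfies*

$$f_k(M)=M_{11}+\dots+M_{kk}.$$

PROOF. By the definition of the type, $B\in T$, and the eigenvalues of each block of $B$ strictly exceed those of the later blocks. By continuity, the same holds for $M=\operatorname{Diag}(U,sI_p,W)$ near $B$. Since $a\le k\le a+p$, the $k$ largest eigenvalues of $M$ are then the $a$ eigenvalues of $U$ and $k-a$ copies of $s$. Their sum is $\operatorname{tr}U+(k-a)s=M_{11}+\dots+M_{kk}$. □

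## 3. Clustering of eigenvalues: The affine case.

THEOREM 3.1 (Pataki 1998). *If $m>k(n-k)$, then at every extreme point $x^*$ of $\mathcal O$,*

$$\lambda_k(A(x^*))=\lambda_{k+1}(A(x^*)) \tag{3.1}$$

*and*

$$\operatorname{mult}(\lambda_k(A(x^*)))\ \ge\ n-\tau(t(n)-m-1,\ k-1,\ n-k-1). \tag{3.2}$$

PROOF. Conjugating all the $A_i$ by one orthogonal matrix changes no eigenvalue of any $A(x)$. So we may assume that $B=A(x^*)$ is diagonal with nonincreasing entries. Let $(a,p,b)$ be its type and $T$ the associated space.

Suppose that $D=\sum_i y_iA_i$ lies in $T$. By Lemma 2.1, the function

$$\epsilon\mapsto f_k(A(x^*+\epsilon y))=f_k(B+\epsilon D)$$

is affine near $0$. It has a minimum at $0$, so it is constant near $0$. Thus $x^*\pm\epsilon y\in\mathcal O$ for small $\epsilon>0$, and extremality gives $y=0$.

The linear map $y\mapsto\sum_i y_iA_i+T$ from $\mathcal R^m$ to $\mathcal S^n/T$ is therefore injective. Hence

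$$m+t(a)+t(b)+\min\{p,1\}\le t(n). \tag{3.3}$$

In case (2.1) this says $m\le t(n)-t(k)-t(n-k)=k(n-k)$, which is excluded. So (2.2) holds, and (3.1) is proved. Now (3.3) reads $t(a)+t(b)\le t(n)-m-1$, with $a\le k-1$ and $b\le n-k-1$. Therefore $a+b\le\tau(t(n)-m-1,k-1,n-k-1)$. Since the multiplicity is $n-a-b$, this is (3.2). □

REMARK 3.2. Inequality (3.3) holds at every extreme point, whatever the value of $m$. It is equivalent to inequality (4.32) of Pataki (1998), where $a$ and $b$ arise as the ranks of two slack matrices. The proof above reaches it without auxiliary variables, a variational formula for $f_k$, or even the convexity of $f_k$. It also does not need Pataki's standing assumption that $A_0,\dots,A_m$ are linearly independent.

## 4. Sharpness of the bounds.

We show that (3.3) is the only restriction on the type of an extreme optimal matrix. Call a triple $(a,p,b)$ of nonnegative integers with sum $n$ *admissible* if it equals $(k,0,n-k)$, or if $a\le k-1$ and $b\le n-k-1$. For such a triple define $T$ as in §2, and let

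$$G=\operatorname{Diag}(I_a,\ \theta I_p,\ 0_b)\in T,$$

where $\theta=(k-a)/p$ if $p>0$. Then $\operatorname{tr}G=k$, and $0<\theta<1$ whenever the middle block is present.

The next lemma also follows from the description of the subdifferential of $f_k$ in Overton and Womersley (1993). We prove it by the splitting that underlies the SDP formulation.

LEMMA 4.1. *Every $M\in\mathcal S^n$ satisfies $f_k(M)\ge G\bullet M$, and equality implies $M\in T$.*

PROOF. Put $z=\lambda_k(M)$ and write $M-zI=V-W$, where the positive semidefinite matrices $V$ and $W$ are the positive and negative parts of $M-zI$. Then $f_k(M)=kz+\operatorname{tr}V$, so

$$f_k(M)-G\bullet M=\sum_{i=1}^n\bigl((1-G_{ii})V_{ii}+G_{ii}W_{ii}\bigr)\ge0.$$

Equality forces $V_{ii}=0$ for $i>a$ and $W_{ii}=0$ for $i\le a+p$. In a positive semidefinite matrix, the row and column through a zero diagonal entry vanish. So $V$ is supported on the first block and $W$ on the last, and $M=zI+V-W\in T$. □

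THEOREM 4.2. *Let $m\ge1$, and let $(a,p,b)$ be an admissible triple satisfying (3.3). Then there are linearly independent $A_0,\dots,A_m\in\mathcal S^n$ such that $\mathcal O=\{0\}$ and $A_0$ has type $(a,p,b)$. In particular:*

1. *If $1\le m\le k(n-k)$, some instance has a unique solution at which (3.1) fails.*
2. *If $k(n-k)<m\le t(n)-1$, some instance has a unique solution at which (3.2) is an equality.*

PROOF. The matrix $A_0=\operatorname{Diag}(3I_a,2I_p,I_b)$ lies in $T$, has type $(a,p,b)$, and satisfies $G\bullet A_0=f_k(A_0)$. By (3.3) we can choose linearly independent $A_1,\dots,A_m$ in $T^\perp$. Since $0\ne A_0\in T$, all $m+1$ matrices are linearly independent.

As $G\in T$, Lemma 4.1 gives

$$f_k(A(x))\ge G\bullet A(x)=G\bullet A_0=f_k(A_0)\qquad(x\in\mathcal R^m).$$

Equality implies $A(x)\in T$. Then $\sum_i x_iA_i\in T\cap T^\perp$, so $x=0$. Thus $\mathcal O=\{0\}$.

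For part 1 use the triple $(k,0,n-k)$. For part 2 take a pair $(a,b)$ attaining the maximum in $\tau(t(n)-m-1,k-1,n-k-1)$, and put $p=n-a-b$. □

These two ranges cover all $m\ge1$ for which an extreme solution can exist, because $\dim T\ge1$ and (3.3) force $m\le t(n)-1$.

## 5. Clustering of eigenvalues: The smooth case.

Now let $A:\mathcal R^m\to\mathcal S^n$ be any smooth function. Fix $x^*$ and put $A_0=A(x^*)$ and $A_i=\partial A(x^*)/\partial x_i$.

THEOREM 5.1. *Assume that $m>k(n-k)$, that $A_1,\dots,A_m$ are linearly independent, and that $f_k$ is strictly convex at $A_0$ along their span, in the sense that*

$$f_k(A_0+D)+f_k(A_0-D)>2f_k(A_0)\quad\text{for all nonzero } D\in\operatorname{span}\{A_1,\dots,A_m\}. \tag{5.1}$$

*Then (3.1) and (3.2) hold.*

PROOF. Diagonalize $A_0$ as in §3. By Lemma 2.1, every sufficiently small $D\in T$ makes the two sides of (5.1) equal. So the span meets $T$ only in $0$. This gives (3.3), and the rest of the proof of Theorem 3.1 applies. □

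This is Theorem 5.2 of Pataki (1998), with the assumptions it inherits from the affine case written out. Our proof does not require $x^*$ to be optimal, so no optimality condition from nonsmooth analysis is needed.

## 6. Sums of the largest absolute eigenvalues.

Order the eigenvalues of $B$ so that $|\mu_1(B)|\ge\dots\ge|\mu_n(B)|$, and let $g_k(B)=\sum_{i=1}^k|\mu_i(B)|$. In this section $A$ is again affine.

THEOREM 6.1. *If $m>k(n-k)+\lfloor k^2/4\rfloor$, then at every extreme point $x^*$ of the set of minimizers of $g_k\circ A$,*

$$|\mu_k(A(x^*))|=|\mu_{k+1}(A(x^*))|.$$

PROOF. Let $B=A(x^*)$ and suppose $|\mu_k(B)|>|\mu_{k+1}(B)|$. Then $\mu_1(B),\dots,\mu_k(B)$ are nonzero; say $k_1$ of them are positive and $k_2=k-k_1$ are negative. We may assume that $B$ is diagonal, with these positive eigenvalues first and these negative ones next. Let

$$T'=\{\operatorname{Diag}(U,W,R):U\in\mathcal S^{k_1},\ W\in\mathcal S^{k_2},\ R\in\mathcal S^{n-k}\}.$$

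For $M\in T'$ near $B$, the block $U$ is positive definite and $W$ is negative definite. Their eigenvalues also exceed those of $R$ in absolute value. Hence $g_k(M)=\operatorname{tr}U-\operatorname{tr}W$, which is linear in $M$.

As in the proof of Theorem 3.1, it follows that $\sum_i y_iA_i\in T'$ only for $y=0$. Therefore

$$m\le t(n)-\dim T'=k(n-k)+k_1k_2\le k(n-k)+\lfloor k^2/4\rfloor,$$

a contradiction. □

The corresponding count in the proof of Theorem 6.2 of Pataki (1998) is

$$m\le k_1(n-k_1)+k_2(n-k_2)=k(n-k)+2k_1k_2.$$

It leads to the threshold $k(n-k)+2\lfloor k^2/4\rfloor$, which is larger than ours for every $k\ge2$.
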